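# Symmetric Closed Forms for the Average-Case Robustness of Linear Classifiers: Quasi-Polynomial Size Suffices, Polynomial Size Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-case robustness is the probability that a classifier's prediction survives Gaussian noise. For a linear classifier with $m+1$ classes it is an $m$-variate normal CDF, which existing analytical estimators either evaluate by sampling or replace with a heuristic. We ask how large a closed form must be to avoid both. We model a closed form as a circuit, with arbitrary real gates, that treats the classes symmetrically. We give an explicit one of size $\exp(O(\log^8(2m/\varepsilon)))$ that approximates the misclassification probability to relative error $\varepsilon$, for every covariance matrix and all margins. It is built from bivariate normal integrals and one linear system. Conversely, every symmetric circuit with additive error $\varepsilon\in[2^{-\sqrt m},0.49]$ on all inputs has size $m^{\Omega(\log\log m+\log(1/\varepsilon))}$. Thus no symmetric circuit of polynomial size approximates the multivariate normal CDF even to within $0.49$. For ReLU networks with three hidden layers and $m$ units, circuits that treat the units symmetrically need size $2^{\Omega(m)}$. The lower bounds use no complexity assumptions.

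## 1 Introduction

The vulnerability of a data point can be measured by how often random noise changes the model's prediction there. Sampling estimates this probability, but it returns a random number rather than an expression in the model's parameters. Han, Srinivas and Lakkaraju (2024) therefore proposed *analytical* estimators. They linearize the model and observe that the robustness of a linear classifier is a multivariate normal CDF (*mvn-cdf*), whose covariance records the angles between decision boundaries.

This moves the sampling rather than removing it, since they evaluate the mvn-cdf by sampling too. Their closed-form substitute, the multivariate sigmoid (*mv-sigmoid*), ignores the covariance. So the basic question behind their program remains, even for linear models: **is there a closed form for average-case robustness that is always accurate, and how large must it be?**

The question needs a definition of "closed form", because Monte Carlo with its samples written into the program is also a deterministic expression. We use a property shared by softmax, the mv-sigmoid, inclusion–exclusion, moment expansions and matrix algebra: relabelling the classes only rearranges the steps of the computation. We impose this property and no other. Our contributions are as follows.

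1. **An accurate closed form exists for linear classifiers.** Our *sieve estimator* has quasi-polynomial size and never underestimates robustness. It approximates the misclassification probability to relative error $\varepsilon$, however small that probability is, and the covariance may be singular. Its simplest case gives the mv-sigmoid (Theorem 1).

2. **No symmetric closed form of polynomial size exists.** There are two linear classifiers, with robustness above $0.99$ and below $0.01$, that receive the same value from every symmetric circuit of size $m^{o(\log\log m)}$. At error $1/m$, the optimal size lies between $\exp(\Omega(\log^2m))$ and $\exp(O(\log^8m))$ (Theorems 1 and 2).

3. **For ReLU networks, symmetric closed forms need exponential size.** This holds with three hidden layers and error $0.49$ (Theorem 3).

In both constant-error examples, a single noisy forward pass tells the two models apart with probability at least $0.99$. The results concern worst-case inputs and exact real arithmetic. We do not propose the sieve estimator, at the parameters of Theorem 1, as a practical algorithm.

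## 2 Related Work

**Average-case robustness.** Cohen et al. (2019) estimate robustness by sampling, and Weng et al. (2019) bound it using linear relaxations. Han et al. (2024) give the multi-class formula from which we start. Kuang and Lin (2026) and Wu et al. (2026) propagate moments or cumulants through networks, the latter for wide random networks. We study what such methods can guarantee for every model.

**Multivariate normal probabilities.** The classical closed form is the tetrachoric series (Kendall, 1941), which can diverge (Harris and Soms, 1980). Practical methods use sampling (Genz, 1992), which can also give relative error for unions of halfspaces (Owen et al., 2019). Pseudorandom generators for polytopes give deterministic additive approximations (Harsha et al., 2012; Chattopadhyay et al., 2019; O'Donnell et al., 2022). They use an ordered coordinate system, and their cost is exponential in a polynomial of $\log m$ and $1/\varepsilon$. Our estimator is symmetric, has relative error, and replaces $1/\varepsilon$ by $\log(1/\varepsilon)$ in the exponent.

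**Sieves and random restrictions.** Bounding an indicator by an optimized square is the method of Selberg (1947). Its first level for a union of events is due to Gallot (1966) and Kounias (1968). Our analysis follows a plan developed for Boolean formulas. A switching lemma (Håstad, 1986) gives an $L^2$ approximation (Linial et al., 1993), which is then made one-sided (Bazzi, 2009; Razborov, 2009). Gaussian restrictions have been used for polynomial threshold functions (Kane, 2011; Kelley and Meka, 2022). Our main geometric step is Lemma 1. It complements the bound of Nazarov (2003) on the probability of being near one facet.

**Symmetric computation.** Our lower bounds use the construction of Cai, Fürer and Immerman (1992), the bijection game of Hella (1996), and the support method of Anderson and Dawar (2017) and Dawar and Wilsenach (2020). Lemmas 3 and 4 adapt these known tools. Eickmeyer and Grohe (2011) showed that randomness distinguishes Cai–Fürer–Immerman structures, and Theorem 3 implements their idea in a network. Related barriers for invariant architectures appear in Dayan et al. (2026) and in *The Cost of Symmetry* (2026). What is new in Theorem 2 is that the obstruction occurs, with a gap close to one, for the Gaussian measure of a single convex polyhedron.

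## 3 Analytical Robustness Estimation

We first define the problem and the class of estimators. We then introduce the sieve estimator and bound its error.

### 3.1 Notation and Preliminaries

Let $X$ be a standard Gaussian vector in $\mathbb R^d$, with law $\gamma$. If a classifier $f$ predicts class $t$ at $x$, its average-case robustness is
$$p^{\rm robust}_\sigma(x)=\Pr\big[\arg\max_i f_i(x+\sigma X)=t\big].$$
For a linear classifier with $m$ competing classes, Han et al. (2024, Lemma 1) write this as
$$p=\Phi_\Sigma(z)=\Pr[Z_i\le z_i\text{ for all }i\le m],\qquad Z_i=\langle u_i,X\rangle .$$
Here the $u_i$ are unit normals of the decision boundaries, $\Sigma_{ij}=\langle u_i,u_j\rangle$, and $z_i$ is the distance to boundary $i$ in units of $\sigma$. Every correlation matrix $\Sigma$ and every positive $z$ can occur. We write $\Phi$ for the univariate normal CDF.

**Definition 1.** A *circuit* on an input $(A,z)\in\mathbb R^{m\times m}\times\mathbb R^m$ is a finite directed acyclic graph with labelled wires. It has one input gate for each entry. Every other gate applies an arbitrary real function to the multiset of (label, value) pairs on its incoming wires.

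The circuit is an **analytical estimator** if the symmetric group $S_m$ acts on its gates in a way that preserves gate functions and labelled wires, relabels the input gates, and fixes the output gate. Its **size** is its number of gates.

This is the symmetric circuit model of Dawar and Wilsenach (2020) with unrestricted gates. For linear classifiers the input is $(\Sigma,z)$. Sums, products, maxima and special functions are single gates. The mv-sigmoid, matrix inversion, polynomially many rounds of message passing, and any fixed order of inclusion–exclusion or of the tetrachoric series all have polynomial size. One gate may even compute the mvn-cdf from distinctly labelled inputs, but symmetry then forces $m!$ copies of it.

### 3.2 The Sieve Estimator

Fix integers $k\ge0$ and $n\ge1$. Divide each tail $(z_i,\infty)$ into intervals $I_{i,1},\dots,I_{i,n}$ of equal Gaussian probability. A *feature* is a function
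$$\phi=\mathbf 1[Z_i\in I_{i,\ell}]\cdot Z^\alpha,$$
where the monomial $Z^\alpha$ has degree less than $n$ and involves at most $k$ variables other than $Z_i$.

**Definition 2.** Put $v_\phi=\mathbb E[\phi]$ and $G_{\phi\psi}=\mathbb E[\phi\psi]$, and let $G^+$ be the pseudoinverse. The **sieve estimator** is
$$p^{\rm sieve}_{k,n}=1-v^\top G^+v=\min_{c}\ \mathbb E\Big(1-\sum_\phi c_\phi\phi\Big)^2 .$$

All features vanish when the prediction survives, so $p^{\rm sieve}_{k,n}\ge p$ for every $k$ and $n$. Each entry of $G$ contains only two indicators. After conditioning on their two variables, it is the integral of an explicit polynomial over a rectangle under a bivariate normal law.

**Connection with the mv-sigmoid.** Take $n=1$ and $\Sigma=I$, and let $q_i=1-\Phi(z_i)$. Expand in the orthonormal functions $1$ and $(q_i-\mathbf 1[Z_i>z_i])/\sqrt{q_i(1-q_i)}$. The equality case of Cauchy–Schwarz gives
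$$p^{\rm sieve}_{0,1}=\Big(1+\sum_i\frac{1-\Phi(z_i)}{\Phi(z_i)}\Big)^{-1}.$$
Replacing $\Phi$ by the logistic function, as Han et al. do, gives exactly their mv-sigmoid $1/(1+\sum_ie^{-z_i})$. The sieve estimator thus extends it to a hierarchy that accounts for the covariance.

### 3.3 Estimation Error

In the next two lemmas the vectors $u_i$ are arbitrary. Define the slacks $s_i(x)=z_i-\langle u_i,x\rangle$ and the decision region $K=\{x:s_i(x)\ge0\text{ for all }i\le m\}$. We first show that a Gaussian point is very unlikely to be close to many independent boundaries.

**Lemma 1.** *For $0<\delta<1/2$, let $J=\lceil16\ln(4/\delta)\rceil$ and $B=\lceil J\ln(2m)+\ln(2/\delta)\rceil$. Call $x\in K$ a corner if there are indices $i_1,\dots,i_B$ such that, for every $j$,*
$$h_j:=\operatorname{dist}\big(u_{i_j},\operatorname{span}(u_{i_1},\dots,u_{i_{j-1}})\big)>0\quad\text{and}\quad s_{i_j}(x)\le\frac{h_j}{24B}.$$
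*Then the corners have Gaussian measure at most $\delta$.*

*Proof Idea.* Shrinking a convex set of non-negligible measure toward its barycenter leaves a core without corners. The remaining shell splits into $2m$ convex pieces, and we repeat on each. Under a suitable mixture of Gaussians, every round removes a constant fraction of the mass.

**Lemma 2.** *There is an absolute constant $c_1$ with the following property. Let $0<\eta<1/2$, $n\ge1$ and $k\ge c_1\log^3(2m)\log^4(2m/\eta)$. Then some polynomial $g$ of degree less than $n$ in the forms $\langle u_i,x\rangle$, with at most $k$ distinct forms in each monomial, satisfies*
$$\|\mathbf 1_K-g\|_{L^2(\gamma)}^2\le\eta+m/\sqrt n .$$

*Proof Idea.* Reveal all but a small part of the noise. By Lemma 1, a few adaptive queries to the remaining part almost always decide membership in $K$. We apply this to each small part of the noise and combine the approximations.

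**Theorem 1.** *There is an absolute constant $c_2$ with the following property. For $m\ge1$ and $0<\varepsilon<1$, put*
$$k=\lceil c_2\log^3(2m)\log^4(2m/\varepsilon)\rceil,\qquad n=\lceil144\,m^6/\varepsilon^2\rceil .$$
*For every $m\times m$ correlation matrix $\Sigma$ and every $z\in\mathbb R^m$, the probability $p=\Phi_\Sigma(z)$ satisfies*
$$p\le p^{\rm sieve}_{k,n}\le p+\varepsilon(1-p).$$
*Moreover, $p^{\rm sieve}_{k,n}$ is computed by an analytical estimator of size $\exp\big(O(\log^3(2m)\log^5(2m/\varepsilon))\big)$.*

*Proof Idea.* Split the misclassification event according to the first violated constraint. Conditioning on that violation leaves another Gaussian polyhedron, to which Lemma 2 applies.

The proofs are in Appendix A.1. The sieve estimator can replace the mvn-cdf in the Taylor and MMSE estimators of Han et al. It does not affect their linearization error.

## 4 Limits of Analytical Estimation

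We first describe pairs of inputs that small estimators cannot distinguish. We then construct such pairs with very different robustness. The proofs are in Appendix A.2.

### 4.1 Indistinguishable Inputs

**Definition 3.** Two inputs, indexed by sets $\Omega$ and $\Omega'$, are **$k$-equivalent** if there is a family $\mathcal F$ of pairs $(a,b)\in\Omega^j\times\Omega'^j$, $0\le j\le k$, that contains the empty pair and satisfies the following for every $(a,b)\in\mathcal F$.

1. The correspondence $a_i\mapsto b_i$ is well defined and injective, and it preserves matrix and vector entries.
2. Deleting the same positions from $a$ and $b$ gives a pair in $\mathcal F$.
3. If $j<k$, there is a bijection $f:\Omega\to\Omega'$ such that $(a\,i,\ b\,f(i))\in\mathcal F$ for all $i\in\Omega$.

Adding the same dummy indices to both inputs, with zero matrix entries between old and new indices, preserves equivalence. One simply maps each dummy to itself.

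**Lemma 3.** *Let $m$ be sufficiently large and $1\le k\le m/4$. An analytical estimator of size less than $\binom mk$ has the same output on any two $2k$-equivalent inputs.*

For some absolute $h_0>0$ and every large even $N$, there is a cubic graph $(V,E)$ on $N$ vertices in which every set $S$ of at most $N/2$ vertices has at least $h_0|S|$ outgoing edges (Bollobás, 1988). Fix such a graph. Let $E(v)$ be the set of edges at $v$. For $y\in\mathbb F_2^E$, put $(\partial y)_v=\sum_{e\in E(v)}y_e$.

Consider an input with the following indices:

- *vertex indices* $(v,\alpha)$, for all $v\in V$ and $\alpha\in\mathbb F_2^{E(v)}$;
- zero or more copies of the *edge indices* $(e,\beta)$, for $e\in E$ and $\beta\in\mathbb F_2$;
- any number of *plain indices*.

Let $\tau_y$ add $y|_{E(v)}$ to $\alpha$, add $y_e$ to $\beta$, and fix the plain indices. Fix a vertex $v_0$, and let $\chi^0=0$ and $\chi^1=\mathbf 1_{v_0}$ in $\mathbb F_2^V$. For $s\in\{0,1\}$, obtain the input $\mathcal I_s$ by deleting the vertex indices with $\sum_e\alpha_e\ne\chi^s_v$.

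**Lemma 4.** *If every $\tau_y$ preserves the entries of the full input, then $\mathcal I_0$ and $\mathcal I_1$ are $k$-equivalent for every $k<h_0N/6$.*

### 4.2 Linear Classifiers

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $m$ and all $2^{-\sqrt m}\le\varepsilon\le0.49$. Any analytical estimator that is within $\varepsilon$ of $\Phi_\Sigma(z)$, for every $m\times m$ correlation matrix $\Sigma$ and every positive $z$, has size at least*
$$m^{\,c\,(\log\log m+\log(1/\varepsilon))}.$$

*Proof Idea.* Give each edge of the graph a noise coordinate, and require the three coordinates at each vertex to lie in a regular tetrahedron. Reflecting one tetrahedron is invisible to small estimators, yet it changes the robustness by at least $2^{-5N}$. The change has the same sign at every scale of the tetrahedra, so it shifts the mean of a maximum of linear forms. A sum of independent copies of that maximum is again a maximum of linear forms, and concentration amplifies the gap.

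**Remark.** The hard inputs have many tied entries. However, the error on one of them strictly exceeds $\varepsilon$, and the mvn-cdf is continuous. A small estimator that is continuous therefore fails on an open set of inputs, which includes nonsingular covariances without ties.

### 4.3 ReLU Networks

A network with $m$ units, counting its inputs, is also an input in the sense of Definition 1. The matrix holds the weights, and the vector encodes each unit's layer and bias. Symmetry now refers to relabelling the units.

**Theorem 3.** *Consider binary ReLU classifiers with three hidden layers and $m$ units, at $x=0$ with $\sigma=1$. Any analytical estimator that is within $0.49$ of the robustness of all such classifiers has size $2^{\Omega(m)}$.*

*Proof Idea.* The network uses the noise to assign a bit to each edge. It then computes the parity that distinguishes $\mathcal I_0$ from $\mathcal I_1$.

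## 5 Conclusion

The average-case robustness of a linear classifier has a uniformly accurate closed form of quasi-polynomial size, but no symmetric one of polynomial size. For ReLU networks, symmetric closed forms need exponential size. An efficient estimator must therefore restrict the models it handles or break symmetry, for example by sampling or by ordering the classes. Our lower bounds do not apply to methods that do so.

A gap remains at constant error, where the optimal size for linear classifiers lies between $m^{\Omega(\log\log m)}$ and $m^{O(\log^7m)}$. It would also be useful to test low levels of the sieve on trained models, since every level gives a valid upper bound on the robustness of the linearized model.

## References

- M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. *Theory Comput. Syst.*, 2017.
- L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.*, 2009.
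- B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 1988.
- J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- E. Chattopadhyay, A. De and R. Servedio. Simple and efficient pseudorandom generators from Gaussian processes. *CCC*, 2019.
- J. Cohen, E. Rosenfeld and Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- *The Cost of Symmetry: Universality and Hardness for Permutation-Invariant Neural Networks.* arXiv:2612.30403, 2026.
- A. Dawar and G. Wilsenach. Symmetric arithmetic circuits. *ICALP*, 2020. arXiv:2002.06451.
- A. Dayan, Y. Eitan and H. Maron. On the expressive power of permutation-equivariant weight-space networks. arXiv:2602.01083, 2026.
- J. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.
- K. Eickmeyer and M. Grohe. Randomisation and derandomisation in descriptive complexity theory. *Log. Methods Comput. Sci.*, 2011.
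- S. Gallot. A bound for the maximum of a number of random variables. *J. Appl. Probab.*, 1966.
- A. Genz. Numerical computation of multivariate normal probabilities. *J. Comput. Graph. Statist.*, 1992.
- T. Han, S. Srinivas and H. Lakkaraju. Characterizing data point vulnerability via average-case robustness. *UAI*, 2024. arXiv:2307.13885.
- B. Harris and A. Soms. The use of the tetrachoric series for evaluating multivariate normal probabilities. *J. Multivariate Anal.*, 1980.
- P. Harsha, A. Klivans and R. Meka. An invariance principle for polytopes. *J. ACM*, 2012.
- J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.
- L. Hella. Logical hierarchies in PTIME. *Inform. and Comput.*, 1996.
- D. Kane. A small PRG for polynomial threshold functions of Gaussians. *FOCS*, 2011.
- Z. Kelley and R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. *CCC*, 2022.
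- M. Kendall. Proof of relations connected with the tetrachoric series and its generalization. *Biometrika*, 1941.
- E. Kounias. Bounds for the probability of a union, with applications. *Ann. Math. Statist.*, 1968.
- S. Kuang and X. Lin. Exact Gaussian moment matching for residual networks: a second-order method. arXiv:2601.22307, 2026.
- N. Linial, Y. Mansour and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 1993.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- R. O'Donnell, R. Servedio and L.-Y. Tan. Fooling polytopes. *J. ACM*, 2022.
- A. Owen, Y. Maximov and M. Chertkov. Importance sampling the union of rare events with an application to power systems analysis. *Electron. J. Stat.*, 2019.
- A. Razborov. A simple proof of Bazzi's theorem. *ACM Trans. Comput. Theory*, 2009.
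- A. Selberg. On an elementary method in the theory of primes. *Norske Vid. Selsk. Forh.*, 1947.
- L. Weng et al. PROVEN: Verifying robustness of neural networks with a probabilistic approach. *ICML*, 2019.
- W. Wu, V. Lecomte, M. Winer, G. Robinson, J. Hilton and P. Christiano. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179, 2026.

## A Appendix

### A.1 Proofs for Section 3

#### Proof of Lemma 1

A *box* is a set of the form $\{x:\alpha_i\le\langle u_i,x\rangle\le\beta_i\text{ for all }i\}$, with infinite endpoints allowed. Put
$$\theta=\frac1{8B},\qquad\kappa=1-\theta,\qquad\gamma_\ell=\mathcal N(0,\kappa^{2\ell}I),\qquad\nu=\sum_{\ell\ge0}2^{-\ell}\gamma_\ell .$$
Then $\gamma=\gamma_0\le\nu$, and $\nu$ has total mass $2$.

If $\gamma_\ell(Q)\ge e^{-B}$, the barycenter $b_\ell$ of $\gamma_\ell$ conditioned on $Q$ satisfies
$$\|b_\ell\|\le\kappa^\ell\sqrt{2B}.\tag{1}$$
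Indeed, Jensen's inequality gives $e^{\langle w,b_\ell\rangle}\le e^{B+\kappa^{2\ell}\|w\|^2/2}$ for all $w$, and we take $w=\kappa^{-2\ell}b_\ell$.

Call a box $Q\subseteq K$ *heavy* if $\gamma(Q)\ge e^{-B}$. Its *core* is $Q'=\kappa Q+\theta b_0$. This is a box contained in $Q$.

**Step 1: cores contain no corners.** Suppose $x\in Q'$ is a corner, and let $\Psi=\sum_{j\le B}s_{i_j}/h_j$. The slacks are affine and nonnegative on $Q$, so $\theta\Psi(b_0)\le\Psi(x)\le1/24$. Hence $\Psi(b_0)\le B/3$, and Jensen's inequality gives
$$\int_Qe^{-3\Psi}d\gamma\ge\gamma(Q)\,e^{-3\Psi(b_0)}\ge e^{-2B}.$$
In the Gram–Schmidt basis of $u_{i_1},\dots,u_{i_B}$, the linear part of $(s_{i_j}/h_j)_j$ is triangular with diagonal entries $-1$. So under $\gamma$ these $B$ variables have joint density at most $(2\pi)^{-B/2}$. They are nonnegative on $Q$, and therefore
$$\int_Qe^{-3\Psi}d\gamma\le(3\sqrt{2\pi})^{-B}<e^{-2B}.$$
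This is a contradiction.

**Step 2: every heavy box satisfies $\nu(Q')\ge\nu(Q)/16$.** Call $\ell$ *good* if $\gamma_\ell(Q)\ge2^{\ell/2}e^{-B}$. The index $0$ is good. The indices that are not good contribute at most
$$e^{-B}\sum_{\ell\ge1}2^{-\ell/2}\le3\gamma_0(Q)$$
to $\nu(Q)$. So the good indices contribute at least $\nu(Q)/4$.

A good index has $\ell\le3B$, so $\kappa^{\ell+1}\ge1-(3B+1)\theta\ge1/2$. Put $w=\theta b_0/\kappa$. By (1), $\|w\|/\kappa^\ell\le2\theta\sqrt{2B}$. Changing variables, and then using Jensen's inequality and (1), we get
$$\gamma_{\ell+1}(Q')=\gamma_\ell(Q+w)\ge\gamma_\ell(Q)\exp\Big(-\frac{\langle w,b_\ell\rangle+\|w\|^2/2}{\kappa^{2\ell}}\Big)\ge\gamma_\ell(Q)\,e^{-\frac12-\frac1{16B}}\ge\frac{\gamma_\ell(Q)}2 .$$
Multiplying by $2^{-\ell-1}$ and summing over the good indices proves the claim.

**Step 3: iteration.** Start with the single box $K$. In each round, discard the boxes that are not heavy and remove the core of each heavy box. Up to a null set, each shell $Q\setminus Q'$ is a disjoint union of at most $2m$ boxes, classified by the first inequality of $Q'$ that fails. These boxes enter the next round.

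In $J$ rounds we examine at most $(2m)^J$ boxes. The discarded ones have total $\gamma$-measure at most $(2m)^Je^{-B}\le\delta/2$. By Step 2, the boxes left at the end have $\nu$-measure, and hence $\gamma$-measure, at most $2(15/16)^J\le\delta/2$. Almost every other point of $K$ lies in a core, so by Step 1 it is not a corner. ∎

#### Proof of Lemma 2

Let $\mathcal V_k\subseteq L^2(\gamma)$ be the closed span of the functions that depend on at most $k$ of the forms $\langle u_i,x\rangle$. For a $\delta$ to be chosen below, take $B$ from Lemma 1 and set
$$\Lambda=\sqrt{2\ln(2mB/\delta)},\qquad R=\lceil(48B\Lambda)^2\rceil,\qquad\lambda=R^{-1/2}.$$

**Step 1: a decision procedure.** Write $X=X'+\lambda Y$, where $X'\sim\mathcal N(0,(1-\lambda^2)I)$ and $Y\sim\gamma$ are independent. The procedure knows $X'$ and queries values $\langle u_i,Y\rangle$.

At any stage, let $L$ be the span of the normals queried so far, and let $P_L$ be the orthogonal projection onto it. The procedure knows $\mu=X'+\lambda P_LY$ and $d_i=\operatorname{dist}(u_i,L)$. Call $i$ *open* if $s_i(\mu)<\lambda\Lambda d_i$.

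- If no index is open, output $1$.
- Otherwise select the first open index $i$. If $d_i=0$, or if this is the $B$-th selection, output $0$. If not, query $i$ and continue.

Given the history, $Y-P_LY$ is a standard Gaussian in $L^\perp$. There are at most $B$ stages. So with probability at least $1-2mBe^{-\Lambda^2/2}=1-\delta$,
$$|s_i(X)-s_i(\mu)|\le\lambda\Lambda d_i\quad\text{for all }i\text{ at all stages.}$$

Assume this event. Output $1$ implies $X\in K$. Output $0$ with $d_i=0$ implies $X\notin K$. In the remaining case, each of the $B$ selected indices satisfies $s_i(X)<2\lambda\Lambda d_i\le d_i/(24B)$, with $d_i>0$ taken at the time of selection. Then $X$ is either outside $K$ or a corner. By Lemma 1, the procedure errs with probability at most $2\delta$.

For fixed $X'$, the output belongs to $\mathcal V_B$ as a function of $Y$. Indeed, it is a sum, over query sequences, of the indicator that the procedure follows that sequence and outputs $1$. Each indicator depends only on the values queried in its sequence.

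**Step 2: combining the parts of the noise.** Write $X=\lambda(Y_1+\dots+Y_R)$ with independent $Y_a\sim\gamma$, and regard $F=\mathbf 1_K(X)$ as an element of $L^2(\gamma)^{\otimes R}$. Let $\Pi_a$ be the orthogonal projection onto $\mathcal V_B$ in the $a$-th factor. Step 1 gives $\|F-\Pi_aF\|^2\le2\delta$. These projections commute, so
$$\|F-\Pi_1\cdots\Pi_RF\|^2\le\sum_a\|F-\Pi_aF\|^2\le2R\delta .$$

The function $\Pi_1\cdots\Pi_RF$ lies in the closed span of products $\prod_ag_a(Y_a)$, where each $g_a$ depends on at most $B$ forms. For one such product, let $L$ be the span of the normals involved, of which there are at most $BR$. The product is a function of $(P_LY_a)_a$, and this family is independent of $X-P_LX$. Its conditional expectation given $X$ therefore depends only on $P_LX$, and so lies in $\mathcal V_{BR}$.

Conditioning on $X$ is a contraction that fixes $F$. We obtain $f\in\mathcal V_{BR}$ with $\|\mathbf 1_K-f\|^2\le2R\delta$.

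Now take $\delta=(\eta/2m)^{c'}$ for a large absolute constant $c'$. Then $B=O(\log(2m)\log(1/\delta))$ and $R=O(B^2\log(1/\delta))=O(\log^5(1/\delta))$. Hence $2R\delta\le\eta$, and $BR\le k$ if $c_1$ is large enough.

**Step 3: passing to polynomials.** Let $g$ be the part of the Hermite expansion of $f$ of degree less than $n$. This truncation maps a function of $P_Lx$ to a polynomial in $P_Lx$. The polynomials allowed in the lemma form a finite-dimensional, hence closed, space. So $g$ has the required form.

Let $w_j$ be the squared norm of the degree-$j$ Hermite component of $\mathbf 1_K$. By orthogonality,
$$\|\mathbf 1_K-g\|^2\le\eta+\sum_{j\ge n}w_j .$$

Let $X_\varphi=X\cos\varphi+\tilde X\sin\varphi$, where $\tilde X$ is an independent copy of $X$. This curve is stationary, and almost surely crosses each boundary hyperplane at most twice per period. Hence $\Pr[\mathbf 1_K(X)\ne\mathbf 1_K(X_\varphi)]\le m\varphi/\pi$.

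Choose $\varphi\in(0,\pi/2]$ with $\cos\varphi=1-1/n$, so that $\varphi\le\pi/\sqrt{2n}$. Then
$$\sum_{j\ge n}w_j\le2\sum_j(1-\cos^j\varphi)\,w_j=\Pr[\mathbf 1_K(X)\ne\mathbf 1_K(X_\varphi)]\le\frac m{\sqrt n}.\qquad∎$$

#### Proof of Theorem 1

**Error.** Every function $P=1-\sum c_\phi\phi$ equals $1$ on $K$. Therefore
$$\mathbb EP^2=p+\|P-\mathbf 1_K\|^2 ,$$
and it suffices to find such a $P$ with $\|P-\mathbf 1_K\|^2\le\varepsilon(1-p)$. Write
$$1-\mathbf 1_K=\sum_{i=1}^m\mathbf 1[Z_i>z_i]\,f_i,\qquad f_i=\mathbf 1[Z_j\le z_j\text{ for all }j<i].$$

Fix $i$, and let $q_i=\Pr[Z_i>z_i]\le1-p$. The residuals $\tilde Z_j=Z_j-\Sigma_{ij}Z_i$ are independent of $Z_i$. Choose points $\zeta_\ell\in I_{i,\ell}$ and put
$$f_{i,\ell}=\mathbf 1[\tilde Z_j+\Sigma_{ij}\zeta_\ell\le z_j\text{ for all }j<i].$$
For fixed residuals, the values of $Z_i$ with $f_i=1$ form an interval. So $f_i=f_{i,\ell}$ throughout $I_{i,\ell}$ for all but at most two values of $\ell$. This gives
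$$\Big\|\mathbf 1[Z_i>z_i]f_i-\sum_\ell\mathbf 1[Z_i\in I_{i,\ell}]f_{i,\ell}\Big\|^2\le\frac{2q_i}n .$$

Apply Lemma 2 to $f_{i,\ell}$, with normals $u_j-\Sigma_{ij}u_i$ and $\eta=\varepsilon/(4m^2)$. This is allowed if $c_2$ is large enough, and it gives a polynomial $g_{i,\ell}$ in the residuals. By independence,
$$\Big\|\sum_\ell\mathbf 1[Z_i\in I_{i,\ell}](f_{i,\ell}-g_{i,\ell})\Big\|^2\le q_i\Big(\eta+\frac m{\sqrt n}\Big).$$

Each $\mathbf 1[Z_i\in I_{i,\ell}]\,g_{i,\ell}$ is a linear combination of features. Let $P$ be $1$ minus the sum of these functions over all $i$ and $\ell$. The triangle inequality gives
$$\|P-\mathbf 1_K\|^2\le2m^2(1-p)\Big(\frac2n+\eta+\frac m{\sqrt n}\Big)\le\varepsilon(1-p),$$
because $2/n+m/\sqrt n\le3m/\sqrt n\le\varepsilon/(4m^2)$.

**Size.** Index the features by $i$, $\ell$, an ordered $k$-tuple of variables, and $k+1$ exponents. Repeated features do not change the minimum in Definition 2. There are $D\le(mn)^{k+2}$ indices, and $S_m$ acts on them.

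Each $v_\phi$ and each $G_{\phi\psi}$ is a function of $O(k^2)$ input entries, labelled by their positions in the tuples. We give each one a gate. Sums and products then compute the vectors $G^jv$ and the scalars $\mu_j=v^\top G^jv$, for $j<2D$, with $O(D^3)$ gates. The group $S_m$ acts on all these gates and fixes each $\mu_j$.

The vector $v$ lies in the range of $G$, so $G^+v$ lies in the span of $v,Gv,\dots,G^{D-1}v$. Hence
$$v^\top G^+v=\max_{y\in\mathbb R^D}\Big(2\sum_{j=0}^{D-1}y_j\mu_j-\sum_{i,j=0}^{D-1}y_iy_j\mu_{i+j+1}\Big).$$
This maximum is found by solving one linear system in the invariant quantities $\mu_j$. The total size is $D^{O(1)}$, which is the stated bound. ∎

### A.2 Proofs for Section 4

#### Proof of Lemma 3

We use the following consequence of Dixon and Mortimer (1996, Theorem 5.2B). For large $m$ and $1\le k\le m/4$, every subgroup of $S_m$ of index less than $\binom mk$ contains all the even permutations that fix pointwise some set of fewer than $k$ points.

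Say that a tuple $a$ of fewer than $k$ distinct indices *supports* a gate if every even permutation fixing $a$ fixes the gate. By the orbit–stabilizer theorem and the result just quoted, every gate has a support.

Identify both index sets with $\{1,\dots,m\}$, and let $\mathcal F$ witness the $2k$-equivalence of the inputs $\mathcal I$ and $\mathcal I'$. We prove the following by induction on the depth of the gate $g$.

> If $a$ supports $g$, $(a,b)\in\mathcal F$, and $\pi$ is even with $\pi a=b$, then $g(\mathcal I)=(\pi g)(\mathcal I')$.

Taking the output gate, the empty tuple and the identity permutation then proves the lemma.

A support of an input gate contains that gate's indices, so the base case follows from property 1.

For any other gate $g$, let $\Gamma$ be the group of even permutations fixing $a$. It permutes the children of $g$, and children in the same orbit carry the same wire labels. It suffices to show, for each orbit, that its values on $\mathcal I$ and the values of its $\pi$-image on $\mathcal I'$ form the same multiset.

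Take a child $h$ with support $c$. Since $2k\le m-2$, the orbit $O=\Gamma c$ consists of all tuples $c'$ such that $ac'$ has the same pattern of equalities as $ac$. For $c'=\rho c$ with $\rho\in\Gamma$, put $h_{c'}=\rho h$. This is well defined, and $c'$ supports $h_{c'}$. As $c'$ ranges over $O$, the gate $h_{c'}$ takes each value in $\Gamma h$ equally often.

Iterating property 3 gives a bijection $F$ on tuples of this length such that $(ac',\,bF(c'))\in\mathcal F$. By property 1, the map $c'\mapsto c''=\pi^{-1}F(c')$ permutes $O$.

Choose $\rho\in\Gamma$ with $\rho c'=c''$. The even permutation $\pi\rho$ sends $c'$ to $F(c')$, and $(c',F(c'))\in\mathcal F$ by property 2. The induction hypothesis gives
$$h_{c'}(\mathcal I)=(\pi\rho\,h_{c'})(\mathcal I')=(\pi h_{c''})(\mathcal I').$$
So the two multisets agree. ∎

#### Proof of Lemma 4

A vertex index $(v,\alpha)$ *blocks* the three edges at $v$, and an edge index blocks its own edge. A tuple of length at most $k$ blocks fewer than $h_0N/2$ edges. Deleting them leaves a unique *large component*, with more than $N/2$ vertices. Otherwise, summing the expansion bound over all components would show that at least $h_0N/2$ edges were deleted.

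Let $\mathcal F$ consist of the pairs $(a,\tau_ya)$, where $a$ is a tuple of at most $k$ indices of $\mathcal I_0$ and
$$\partial y=\mathbf 1_{v_0}+\mathbf 1_w$$
for some vertex $w$ in the large component of $a$. Taking $y=0$ and $w=v_0$ gives the empty pair.

Any vertex $v$ occurring in $a$ is isolated by the deletion, so $v\ne w$ and $(\partial y)_v=\chi^1_v$. Hence $\tau_ya$ is a tuple of indices of $\mathcal I_1$. Property 1 holds because $\tau_y$ preserves entries. Property 2 holds because unblocking edges can only enlarge the large component.

For property 3, consider each vertex or edge $o$ in turn. Choose a vertex $w_o$ in the large component that remains when the edges of $o$ are also blocked. It lies in the large component of $a$, so some path from $w$ to $w_o$ avoids the edges blocked by $a$. Add the indicator of this path to $y$ to obtain $y_o$. Then $\tau_{y_o}a=\tau_ya$ and $\partial y_o=\mathbf 1_{v_0}+\mathbf 1_{w_o}$.

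The map $\tau_{y_o}$ is a bijection from the indices of $\mathcal I_0$ over $o$ to those of $\mathcal I_1$ over $o$. Combining these maps with the identity on plain indices gives the required bijection. ∎

#### Proof of Theorem 2

**Step 1: the basic pair.** Let $X$ be a standard Gaussian in $\mathbb R^E$. We use only vertex indices, with linear forms
$$W_{v,\alpha}=\sum_{e\in E(v)}(-1)^{\alpha_e}X_e .$$
Each form has variance $3$. The map $\tau_y$ flips the signs of some coordinates, so it preserves covariances. By Lemma 4, the two resulting correlation matrices on $4N$ indices, with any common threshold, are $k$-equivalent for all $k<h_0N/6$.

Let $M_s$ be the maximum of the forms retained in $\mathcal I_s$. Put
$$A_v=\sum_{e\in E(v)}|X_e|,\qquad A'_v=A_v-2\min_{e\in E(v)}|X_e| .$$
We claim that, for every real $T$,
$$\Pr[M_0\le T]-\Pr[M_1\le T]=2^{1-N}\Pr[A'_v\le T<A_v\text{ for all }v].\tag{2}$$

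Condition on the absolute values $|X_e|$, and let $\xi_e=\mathbf 1[X_e<0]$. Call $v$ *mismatched* if $(\partial\xi)_v\ne\chi^s_v$. The largest retained form at $v$ equals $A'_v$ if $v$ is mismatched, and $A_v$ otherwise. The graph is connected, so the mismatch vector $\partial\xi+\chi^s$ is uniform over the vectors in $\mathbb F_2^V$ of parity $s$.

Now $M_s\le T$ holds exactly when $A'_v\le T$ for all $v$ and every vertex of $S=\{v:A_v>T\}$ is mismatched. If $S\ne V$, the second condition has probability $2^{-|S|}$ for both values of $s$. If $S=V$, it has probability $2^{1-N}$ for $s=0$ and probability $0$ for $s=1$, because $N$ is even. This proves (2).

If every $|X_e|$ lies in $[1,3/2]$, then $A'_v\le2$ and $A_v\ge3$ for all $v$. This event has probability at least $0.18^{3N/2}$. So the difference in (2) is nonnegative for all $T$, and it is at least $\Delta:=2^{-5N}$ for $2\le T<3$. Integrating over $T$ gives
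$$\mathbb EM_1-\mathbb EM_0\ge\Delta .\tag{3}$$

**Step 2: dependence on $\varepsilon$.** Suppose $\varepsilon$ is smaller than a suitable absolute constant. Let $N$ be the largest even integer with $2^{-5N}>2\varepsilon$. Then $N=\Theta(\log(1/\varepsilon))$ and $N\le\sqrt m$.

With all normalized thresholds equal to $2/\sqrt3$, the two CDFs differ by more than $2\varepsilon$. Pad both inputs to $m$ indices with independent dummy coordinates, whose thresholds are large enough to keep this inequality strict.

An $\varepsilon$-accurate estimator must distinguish the two inputs. They are $2k$-equivalent for some $k=\Theta(N)$ with $k\le\sqrt m$. By Lemma 3, the estimator has size at least
$$\binom mk\ge(m/k)^k\ge m^{k/2}=m^{\Omega(\log(1/\varepsilon))}.$$

**Step 3: amplification.** Choose $N$ afresh as the largest even integer such that $(4N)^r\le m$, where $r=2400\cdot2^{10N}=2400/\Delta^2$. Then $N=\Theta(\log\log m)$.

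Let $\bar M_s$ be the sum of $r$ independent copies of $M_s$. It is the maximum of $(4N)^r$ linear forms of variance $3r$, one for each choice of an index in every copy. The covariance of two such forms is the sum of the $r$ covariances within the copies.

These two product inputs, with a common threshold, are still $k$-equivalent for $k<h_0N/6$. To see this, take the pairs of tuples whose projection to every copy lies in $\mathcal F$. Properties 1 and 2 hold copy by copy, and property 3 follows by taking the product of the $r$ bijections.

The function $M_s$ is $\sqrt3$-Lipschitz, so $\operatorname{Var}M_s\le3$ by the Gaussian Poincaré inequality. Let $T$ be the midpoint of $\mathbb E\bar M_0$ and $\mathbb E\bar M_1$. It is positive, because each $M_s$ is a maximum of distinct centered forms. By (3) and Chebyshev's inequality,
$$\max\big\{\Pr[\bar M_0>T],\ \Pr[\bar M_1\le T]\big\}\le\frac{3r}{(r\Delta/2)^2}=0.005 .$$

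Use the common normalized threshold $T/\sqrt{3r}$ and pad as in Step 2. One CDF then exceeds $0.99$ and the other is below $0.01$. An estimator with error at most $0.49$ must distinguish them, so by Lemma 3 its size is $m^{\Omega(\log\log m)}$.

The larger of the bounds from Steps 2 and 3 gives the theorem. If $\varepsilon$ exceeds the constant in Step 2, Step 3 alone suffices. ∎

#### Proof of Theorem 3

For $s\in\{0,1\}$, build the following network.

- **Inputs:** $x_{e,\beta}$, for $e\in E$ and $\beta\in\mathbb F_2$.
- **First hidden layer:** the units $\operatorname{ReLU}\big(100N(x_{e,\beta}-x_{e,\beta+1})-j\big)$, for $j\in\{0,1\}$. Write $w_{e,\beta}$ for the unit with $j=0$ minus the unit with $j=1$.
- **Second hidden layer:** the unit $\operatorname{ReLU}\big(\sum_{e\in E(v)}w_{e,\alpha_e}-2\big)$, for each $(v,\alpha)$ with $\sum_e\alpha_e=\chi^s_v$. Write $S$ for the sum of these units.
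- **Third hidden layer:** the units $\operatorname{ReLU}(S-j)$, for $0\le j<N$.
- **Output:** $g=1-2\operatorname{ReLU}(S)+4\sum_{j=1}^{N-1}(-1)^{j+1}\operatorname{ReLU}(S-j)$. The prediction is the sign of $g$.

For integers $0\le S\le N$ we have $g=(-1)^S$. At $x=0$ all hidden units vanish, so both networks predict the positive class.

Now let the input be standard Gaussian. Each difference $x_{e,0}-x_{e,1}$ has density at most $1/\sqrt{4\pi}$. By a union bound over the $3N/2$ edges, with probability greater than $0.99$ all these differences have absolute value at least $1/(100N)$.

On this event $w_{e,\beta}=\mathbf 1[\beta=\xi_e]$, where $\xi_e$ indexes the larger of the two inputs at $e$. So $S$ counts the vertices with $(\partial\xi)_v=\chi^s_v$. The number of other vertices has parity $s$, and $N$ is even, so $g=(-1)^s$. The robustness therefore exceeds $0.99$ for $s=0$ and is below $0.01$ for $s=1$.

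The inputs and the first layer are edge indices, the second layer consists of vertex indices, and the remaining units are plain. Every $\tau_y$ preserves weights, biases and layers, so Lemma 4 applies.

Each network has $14N+1$ units. Take the largest even $N$ with $14N+1\le m$, and pad with disconnected units. The two networks are then $2k$-equivalent for some $k=\Omega(m)$ with $k\le m/4$. By Lemma 3, an estimator that distinguishes them has size at least $\binom mk\ge2^k=2^{\Omega(m)}$. ∎
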